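\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Differential Flatness of Aerial Manipulators\\
Directly from Lagrange's Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, H{\aa}rderup and Burdick showed that the inertial linear momentum, the
yaw angle and the joint angles are flat outputs of a multi-rotor carrying a
fully actuated $k$-link arm, when the position of the base is left out of the
state. We give a short proof that needs neither the theory of Lagrangian
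reduction nor a decoupling of the dynamics about the center of mass. Once the
outputs are prescribed, Lagrange's equations amount to one conversion to
spherical coordinates. The proof applies to any smooth positive definite mass
matrix, wherever the thrust and the cosines of roll and pitch are nonzero. It
includes the differential independence of the outputs, which the original
paper asserts without proof.
\end{abstract}

\section{INTRODUCTION}

Mounting a robot arm on a multi-rotor gives a machine with two fewer inputs
than degrees of freedom, in which motions of the arm disturb the base. Planning
for such an aerial manipulator is much easier if it is {\em differentially
flat} \cite{FLMR}, that is, if its trajectories are parametrized by freely
chosen outputs and their derivatives.

Wei, H{\aa}rderup and Burdick \cite[Theorem~1]{WHB} showed that the linear
momentum, the yaw and the joint angles are such outputs. Their state omits the
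position of the base, and they exclude zero thrust and all roll and pitch
angles that are multiples of $\pi/2$. This paper gives a simpler proof of that
theorem.

Earlier treatments begin by transforming the dynamics. In \cite{WHB} this is
done by Lagrangian reduction with advected parameters. The other route moves
the origin to the overall center of mass (CoM) and separates its motion from
the motion about it \cite{YL}. Welde, Paulos and Kumar \cite{WPK}, whose work
precedes \cite{WHB} and is the closest alternative to it, obtained in this way
the flat outputs CoM position, yaw and joint angles for an arbitrary arm. Welde,
Kvalheim and Kumar \cite{WKK} gave a general criterion for flatness in terms of
orthogonal sections of a principal bundle. Recently, Tariq and Akhtar \cite{TA}
used the CoM splitting to compute the decoupling determinant of related outputs
for a three-joint arm.

We keep the coordinates of the base and leave the mass matrix coupled. The
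momentum output is conjugate to the base position, so its evolution is already
one of Lagrange's equations. The remaining equations only say what the torques
must be, and we never compute them. A single equation in $\mathbb{R}^3$ is
left. Uniqueness of its solution gives the flat parametrization, and existence
gives differential independence.

The ingredients are known. Exchanging some velocities for their momenta is
Routh's classical device. Setting aside the equations that only determine
inputs is standard in flatness theory; see \cite{RM} and
\cite[Proposition~1]{WKK}. Reading thrust and attitude from a force balance is
the usual quadrotor argument \cite{MK}, and our formulas for this step are
those of \cite[(20)--(23)]{WHB} with the other sign choices added. Our
contribution is to show that these three steps are a complete proof.

Section~\ref{sec:sys} fixes the model and Section~\ref{sec:dyn} writes its
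equations of motion. Section~\ref{sec:flat} proves the theorem, determines its
singularities and compares the proof with earlier ones. No result of the papers
above is used in the proof.

\section{System Description}\label{sec:sys}

As in \cite{WHB}, an {\em aerial manipulator} (AM) is a rigid multi-rotor base
with parallel rotor axes, carrying $k$ rigid links joined by actuated revolute
joints. It moves under uniform gravity, and aerodynamic forces other than those
of the rotors are neglected.

Let $s\in\mathbb{R}^3$ be the position of the base in the inertial frame,
$\xi=(\phi,\theta,\psi)$ its roll, pitch and yaw, and $\eta$ the vector of
joint angles. Write $r=(\xi,\eta)$. Angles are read modulo $2\pi$, tuples are
column vectors, and $e_3=(0,0,1)$. The attitude of the base is
$\R=\R_z(\psi)\R_y(\theta)\R_x(\phi)$, and its body angular velocity is
$\Xi\dot\xi$, where
\[
\Xi=\begin{bmatrix}
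1&0&-\sin\theta\\
0&\cos\phi&\sin\phi\cos\theta\\
0&-\sin\phi&\cos\phi\cos\theta
\end{bmatrix},\quad \det\Xi=\cos\theta .
\]
We assume $\cos\theta\neq0$ throughout, since otherwise the attitude does not
determine a yaw angle.

The input is $u=(T,\tau)\in\mathbb{R}^{4+k}$. Here $T$ is the thrust along
$\R e_3$, and $\tau=(\tau_b,\tau_L)$ collects the three rotor moments about the
origin of the base and the $k$ joint torques.

\section{System Dynamics}\label{sec:dyn}

\subsection{Lagrangian and State}

In terms of the body velocity $\nu=(\R^T\dot s,\ \Xi\dot\xi,\ \dot\eta)$, the
Lagrangian of an AM is
\begin{equation}\label{eq:L}
L=\tfrac12\,\nu^T\M(\eta)\,\nu-g\,e_3^T\big(m_t s+\R\Delta(\eta)\big).
\end{equation}
Here $m_t$ is the total mass, $\Delta$ is the first moment of mass in the base
frame, and $\M$ is the mass matrix. We assume only that $\M$ and $\Delta$ are
smooth and that $\M$ is symmetric positive definite. The model of \cite{WHB},
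which inverts $\M$, requires the same.

The body momenta $p,l\in\mathbb{R}^3$ are the first six entries of $\M\nu$, and
$p_e=\R p$ is the linear momentum in the inertial frame. The state in
\cite{WHB} is $q=(p,l,\xi,\eta,\dot\eta)$. The three lists
\begin{equation}\label{eq:states}
(\dot s,r,\dot r),\qquad q,\qquad z=(p_e,r,\dot r)
\end{equation}
are smooth coordinate systems on the same state space. Indeed, replacing the
first $j$ entries of $\nu$ by those of $\M\nu$ is a linear map whose
determinant is a leading principal minor of $\M$, and hence positive. Take
$j=6$ for $q$ and $j=3$ for $z$, and recall that $\R$ and $\Xi$ are invertible.

\subsection{Equations of Motion}

The inputs supply the power
$T\,e_3^T\R^T\dot s+\tau_b^T\Xi\dot\xi+\tau_L^T\dot\eta$, so Lagrange's
equations are
\begin{equation}\label{eq:EL}
\begin{aligned}
\frac{d}{dt}\frac{\partial L}{\partial\dot s}-\frac{\partial L}{\partial s}
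 &=T\,\R e_3,\\
\frac{d}{dt}\frac{\partial L}{\partial\dot r}-\frac{\partial L}{\partial r}
 &=(\Xi^T\tau_b,\ \tau_L).
\end{aligned}
\end{equation}
They do not contain $s$, and they can be solved for the accelerations because
$\M$ is positive definite. They therefore define a control-affine system with
state $q$. This is the system whose flatness is at issue.

From \eqref{eq:L} we read $\partial L/\partial\dot s=\R p=p_e$ and
$\partial L/\partial s=-m_tge_3$. The derivatives $\partial L/\partial\dot r$
and $\partial L/\partial r$ are smooth functions of $(\dot s,r,\dot r)$, hence
of $z$. Since $\Xi$ is invertible, \eqref{eq:EL} is equivalent to
\begin{align}
\dot p_e+m_tge_3&=T\,\R e_3,\label{eq:force}\\
\tau&=N(z,\dot z),\label{eq:torque}
\end{align}
for a smooth function $N$ whose form will not matter.

\section{Differential Flatness}\label{sec:flat}

We use the description of flatness as a correspondence of trajectories
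\cite{MMR}. A {\em trajectory} is a smooth solution $(q,u)$ on a time interval.

\begin{definition}[Flat Output]
Let $\mathcal{O}$ be an open set of values of $(q,u,\dots,u^{(i)})$. A smooth
function $\sigma$ of the state, with as many components as $u$, is a flat
output on $\mathcal{O}$ if there are an open set $\mathcal{W}$ of values of
$(\sigma,\dot\sigma,\dots,\sigma^{(j)})$ and a smooth map $H$ on $\mathcal{W}$
with the following property. Taking the output is a bijection from the
trajectories in $\mathcal{O}$ onto the set of all smooth curves $\sigma$ with
$(\sigma,\dots,\sigma^{(j)})\in\mathcal{W}$, and its inverse is
$(q,u)=H(\sigma,\dots,\sigma^{(j)})$.
\end{definition}

This is equivalence to a trivial system, and it contains the three conditions
listed in \cite[Section~V]{WHB}. The first two are that $\sigma$ is a function
of the system variables and that $H$ exists. The third is differential
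independence. It holds because any point of $\mathcal{W}$, with any finite list
of higher derivatives, is attained by a polynomial curve on a short interval. A
relation $\Phi(\sigma,\dots,\sigma^{(n)})=0$ that holds along all trajectories
is therefore an identity over $\mathcal{W}$.

\subsection{Main Theorem and Proof}

\begin{theorem}\label{thm:main}
For the system \eqref{eq:L}, \eqref{eq:EL} with state $q$ and positive definite
$\M$, the output $\sigma=(p_e,\psi,\eta)$ is flat wherever
$T\cos\phi\cos\theta\neq0$.

More precisely, fix signs $\eps_T,\eps_\phi,\eps_\theta\in\{\pm1\}$ with product
$\eps$. Then $\sigma$ is a flat output on the whole set $\mathcal{O}$ where
$T$, $\cos\phi$, $\cos\theta$ have these signs, and $\mathcal{W}$ is given by
\[
\eps\,(e_3^T\dot p_e+m_tg)>0 .
\]
The map $H$ involves at most three derivatives of $p_e$ and two of $\psi$ and
$\eta$.
\end{theorem}

\begin{proof}
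Take any smooth curve $\sigma$ and look for the trajectories in $\mathcal{O}$
with this output. The unknown functions are $T$, $\phi$, $\theta$ and $\tau$.
Since $\tau$ occurs only as the left side of \eqref{eq:torque}, the only
equation to solve is \eqref{eq:force}. In terms of the known vector
$w=\R_z(\psi)^T(\dot p_e+m_tge_3)$, it reads
\begin{equation}\label{eq:sph}
w=T\,(\cos\phi\sin\theta,\ -\sin\phi,\ \cos\phi\cos\theta).
\end{equation}
Thus $(T,\phi,\theta)$ are spherical coordinates of $w$. By the third entry, a
solution with the given signs requires $\eps w_3>0$, which is the inequality
defining $\mathcal{W}$. When it holds there is exactly one such solution, and it
is smooth in $w$: with $\rho=\eps_T\eps_\phi\sqrt{w_1^2+w_3^2}\neq0$,
\begin{equation}\label{eq:inv}
\begin{aligned}
T&=\eps_T\|w\|,\\
(\cos\phi,\sin\phi)&=(\rho,-w_2)/T,\\
(\cos\theta,\sin\theta)&=(w_3,w_1)/\rho .
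\end{aligned}
\end{equation}
So each curve satisfying the inequality is the output of exactly one trajectory
in $\mathcal{O}$, and no other curve is such an output. By \eqref{eq:inv}, $T$
and $r$ are smooth functions of $(\dot p_e,\psi,\eta)$. One differentiation
gives $z=(p_e,r,\dot r)$, hence $q$, and a second gives $\tau=N(z,\dot z)$.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~1]{WHB}, because
$T\cos\phi\cos\theta\neq0$ whenever $T\neq0$ and neither angle is a multiple of
$\pi/2$. It covers level flight, inverted flight and reversed thrust. The
remaining exceptions cannot be removed.

\begin{proposition}\label{prop:sing}
The output $\sigma$ is not flat on any open set that contains a point with
$\cos\theta\neq0$ and $T\cos\phi=0$.
\end{proposition}

\begin{proof}
Suppose it is. Let $S(T,\phi,\theta)$ be the right side of \eqref{eq:sph}, and
let $H_0$ be the part of $H$ that gives $(T,\phi,\theta)$. Then
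$S\circ H_0=\R_z(\psi)^T(\dot p_e+m_tge_3)$ on $\mathcal{W}$. Differentiating
with respect to $\dot p_e$ shows that the Jacobian of $S$ is invertible at
every value of $H_0$. The given point lies on a trajectory, so it yields such a
value. But $\partial S/\partial\theta=0$ when $T\cos\phi=0$.
\end{proof}

\subsection{Equivalence to a Trivial System}

The controller of \cite{WHB} uses the extended state $(q,T,\dot T)$ and the
input $(\ddot T,\tau)$. It needs an invertible decoupling matrix, which is
checked symbolically there. This also follows from the proof above. Put
$y=(\dot p_e,\psi,\eta)$.

\begin{corollary}
On each set $\mathcal{O}$ of Theorem~\ref{thm:main}, the functions
$(p_e,y,\dot y)$ are coordinates for the extended state. At each such state,
$(\ddot T,\tau)\mapsto v=\ddot y$ is an invertible affine map. With $v$ as
input, the extended system consists of three integrator chains of length three
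and $k+1$ of length two.
\end{corollary}

\begin{proof}
By \eqref{eq:sph} and \eqref{eq:inv}, the map $(T,r)\mapsto y$ is a
diffeomorphism onto an open set. So is its tangent map
$(T,r,\dot T,\dot r)\mapsto(y,\dot y)$, and the first claim follows from
\eqref{eq:states}. The extended system is control-affine, so $v$ is affine in
$(\ddot T,\tau)$. This map of $\mathbb{R}^{4+k}$ to itself is injective, since
\eqref{eq:inv} and \eqref{eq:torque} recover $\ddot T$ and $\tau$ from
$(p_e,y,\dot y,v)$. Hence it is invertible. The chains are
$(p_e^{(3)},\ddot\psi,\ddot\eta)=v$.
\end{proof}

\subsection{Results Discussion}

{\em Comparison with Lagrangian reduction.}
The argument of \cite{WHB} augments the Lagrangian with advected parameters,
invokes a reduction theorem, and derives a momentum equation, a connection and a
shape equation. It then rotates the linear momentum equation back to the
inertial frame to reach \eqref{eq:force}, which is simply the first line of
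\eqref{eq:EL}. After finding the attitude, it reconstructs the velocities, the
angular momentum, the rotor moments and the joint torques in turn. Here these
steps are replaced by \eqref{eq:states} and \eqref{eq:torque}. Because we solve
an equivalent system of equations, independence needs no separate calculation.

{\em Comparison with CoM decoupling.}
The route of \cite{WPK}, in the form restated in \cite[(2)]{TA}, splits the
dynamics into Newton's law for the CoM and equations for the motion about it.
This takes a change of configuration variables, a new inertia matrix, and a term
through which the thrust enters the rotational and joint equations. The
criterion of \cite[Theorem~2]{WKK} asks for a section orthogonal to a
distribution built from covariant derivatives, and for a regularity check. Our
proof shares with these the inversion of a force balance, and omits the
preparation.

It also uses strictly less structure than the CoM argument. Suppose the upper
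left $3\times3$ block $\M_p$ of $\M$ is constant but not a multiple of the
identity, as for a body with anisotropic added mass. Then
$p_e=\R\M_p\R^T\dot s+B(r)\dot r$ for some matrix $B$. If this were the time
derivative of a function of $(s,r)$, equality of mixed partial derivatives would
make $\R\M_p\R^T$ independent of $\R$, which is false. So $p_e/m_t$ is not the
velocity of any point determined by the configuration, and yet
Theorem~\ref{thm:main} applies.

{\em Position.}
Like \cite[Theorem~1]{WHB}, Theorem~\ref{thm:main} does not recover $s$. For a
rigid AM this takes one more step. Its kinetic energy is
$\frac12\int\|\dot s+\frac{d}{dt}(\R a)\|^2\,dm$, where $a(\eta)$ locates a mass
element in the base frame and $\int a\,dm=\Delta$. Hence $p_e=m_t\dot c$ for
$c=s+\R\Delta/m_t$. It follows that $(c,\psi,\eta)$ is a flat output of the
system with $s$ included, wherever $T\cos\phi\cos\theta\neq0$. This recovers the
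flatness result of \cite{WPK}, with yaw understood as the Euler angle.

{\em The equations as printed in \cite{WHB}.}
We have worked from the Lagrangian. Some drift terms in \cite{WHB} need
correction; for instance, its equation (10) adds a $k$-vector to a $3$-vector.
The proof applies to the printed model as well, whichever smooth functions of
$q$ are used as the drift terms of $\dot l$ and $\ddot\eta$. Indeed, the first
line of \cite[(14)]{WHB} is \eqref{eq:force} multiplied by $\R^T$, and it
expresses $T$ through $(q,\dot q)$. The second line does the same for $\tau_b$.
Then \cite[(15)]{WHB} can be solved for $\tau_L$, whose coefficient is a
principal block of the positive definite matrix $\M^{-1}$. The other rows say
that the coordinate $\dot r$ of $z$ is the derivative of $r$. So that model also
has the form \eqref{eq:force}--\eqref{eq:torque}.

\section{Conclusion}

For an aerial manipulator with positive definite mass matrix, with the base
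position left out of the state, the linear momentum, the yaw and the joint
angles are flat outputs wherever $T\cos\phi\cos\theta\neq0$. They are flat
outputs at no other point where the yaw is defined. Three of Lagrange's
equations make thrust, roll and pitch the spherical coordinates of a vector
known from the outputs, and the others give the torques.

\end{document}
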